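# Coded Computing with Stragglers and Noise: An Elementary Proof of the LeTCC Convergence Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Coded computing protects a distributed computation against slow servers (stragglers) by giving the workers mixtures of the inputs. For $N$ workers and at most $S$ stragglers, Moradi, Tahmasebi and Maddah-Ali bounded the mean squared error of their spline-based scheme, LeTCC, by $\mathcal O(S^3N^{-3})$ without noise and by $\mathcal O(S^{8/5}N^{-3/5})$ with noise. Their proof combines Sobolev interpolation inequalities with smoothing-spline theorems of Ragozin and Utreras. We give one short proof of both rates, using only calculus, the Cauchy–Schwarz inequality and the Riesz representation theorem. Bias and variance are controlled by the norm of a single function, which we bound by averaging secant lines. The proof also improves the noisy rate to $\mathcal O(N^{-3/4}+S^3N^{-3})$ when a fixed fraction of the workers respond. The published noisy rate follows whenever $N-S$ is at least of order $N^{1/3}$, and we show that this condition is necessary.

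## 1 Introduction

A distributed computation that needs an answer from every server is as slow as the slowest one. *Coded computing* removes this dependence: a master node encodes the inputs, the workers process the coded inputs, and the master decodes the answers that arrive in time. Algebraic codes do this exactly for polynomials [2]. Approximate codes handle general functions [1, 3].

The Learning-Theoretic Coded Computing (LeTCC) scheme of Moradi, Tahmasebi and Maddah-Ali [1] decodes with a smoothing spline. Their main theorem [1, Theorem 4] gives its convergence rates. Writing $h$ for the error function of the decoder, their proof has three stages:

1. It locates a zero of $h$ and applies Poincaré and interpolation inequalities to bound $\sup|h|$ by the $L^2$ norms of $h$ and $h'$.
2. It bounds the bias in each norm by a theorem of Ragozin [4].
3. It bounds the variance in each norm by a theorem of Utreras [5].

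Later treatments of the noiseless case [6, 7] also pass through these two norms and spline approximation theory.

> **Objective:** Prove the LeTCC rates, for the same scheme and in both noise regimes, without importing any result about splines or any interpolation inequality.

We work at one point $t$ at a time. The decoder's objective defines an inner product, in which evaluation at $t$ is represented by a function $\phi$. One of the two terms in the squared norm of $\phi$ controls the variance, and the other controls the bias. It therefore suffices to bound that norm.

**Contributions:**

- We prove one pointwise bound for the decoder, valid for every positive smoothing parameter (Proposition 1). Its entire proof consists of Appendices A and B.1. The noiseless and noisy bounds are substitutions into it.
- We deduce the main theorem of [1], with a faster noisy rate (Theorem 4). The noisy error tends to zero for all $S=o(N)$, whereas the earlier bound needs $S=o(N^{3/8})$.
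- We show that the noisy statements of [1] cannot hold uniformly when almost all workers straggle, and we determine the restriction they need (Appendix C).

## 2 Preliminaries and Problem Definition

### 2.1 Notations

We write $[N]=\{1,\dots,N\}$ and $\Omega=(-1,1)$. The norm of $L^2(\Omega)$ is $\|\cdot\|$. The Sobolev space $\mathcal H$ consists of the functions $w\in C^1[-1,1]$ with $w'$ absolutely continuous and $w''\in L^2(\Omega)$. It is a Hilbert space under
$$\|w\|_{\mathcal H}^2=w(-1)^2+w'(-1)^2+\|w''\|^2,$$
and point evaluations are continuous on it by Taylor's formula.

### 2.2 Problem Setting

The master wants $f(x_1),\dots,f(x_K)$, where $f:\mathbb R\to\mathbb R$ is $q$-Lipschitz. Appendix D treats vector-valued functions.

Of the $N$ workers, a random set $\mathcal F\subseteq[N]$ with $|\mathcal F|\ge N-S$ responds. Its distribution is arbitrary. We assume $N-S\ge2$, since one answer does not determine the decoder below.

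The answer of worker $v$ carries an additive error $\epsilon_v$. These errors are independent of each other and of $\mathcal F$, with $\mathbb E\epsilon_v=0$ and $\mathbb E\epsilon_v^2\le\sigma_0^2$. The *noiseless* case is $\sigma_0=0$.

## 3 Framework: LeTCC

We recall the scheme of [1]. Fix points $\alpha_1<\dots<\alpha_K$ and $\beta_1<\dots<\beta_N$ in $\Omega$.

1. **Encoding Layer:** The master picks $u_{\rm enc}\in\mathcal H$ with $u_{\rm enc}(\alpha_k)\approx x_k$ and gives $u_{\rm enc}(\beta_v)$ to worker $v$.
2. **Computing Layer:** Worker $v$ produces $y_v=g(\beta_v)+\epsilon_v$, where $g:=f\circ u_{\rm enc}$.
3. **Decoding Layer:** The estimate of $f(x_k)$ is $u_{\rm dec}(\alpha_k)$, where
$$u_{\rm dec}=\operatorname*{argmin}_{u\in\mathcal H}\ \frac1{|\mathcal F|}\sum_{v\in\mathcal F}\big(u(\beta_v)-y_v\big)^2+\lambda\|u''\|^2.\tag{1}$$

For $\lambda=0$, the decoder is understood to be the interpolant with the least $\|u''\|$.

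Put $\beta_0=-1$ and $\beta_{N+1}=1$. As in [1], we assume throughout that $\Delta_{\max}\le B\Delta_{\min}$ for a constant $B\ge1$, where
$$\Delta_{\max}=\max_{0\le v\le N}(\beta_{v+1}-\beta_v),\qquad \Delta_{\min}=\min_{1\le v<N}(\beta_{v+1}-\beta_v).$$

### 3.1 Objective

The quantity to be bounded is
$$\mathcal R=\mathbb E_{\epsilon,\mathcal F}\Big[\frac1K\sum_{k=1}^K\big(u_{\rm dec}(\alpha_k)-f(x_k)\big)^2\Big].$$
We keep the first step of [1]. Inserting $g(\alpha_k)$, and using $(a+b)^2\le2a^2+2b^2$ and the Lipschitz condition, gives
$$\mathcal R\le2\max_{\mathcal F}\sup_{t\in\Omega}\mathbb E_\epsilon\big(u_{\rm dec}(t)-g(t)\big)^2+\mathcal L_{\rm enc}(u_{\rm enc}),\tag{2}$$
where
$$\mathcal L_{\rm enc}(u):=\frac{2q^2}K\sum_{k=1}^K\big(u(\alpha_k)-x_k\big)^2.$$

## 4 Main Results

Theorems 1–4 correspond to the theorems with the same numbers in [1]. We use the abbreviations
$$\delta=\frac{S+1}N,\qquad \rho=\frac N{N-S},\qquad s=\frac{\sigma_0^2}{N-S},\qquad G=\|g''\|,\qquad C_B=3(12B)^3.$$

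**Decoder Design:** The first three statements hold for any encoder with $g\in\mathcal H$.

**Proposition 1 (Pointwise bound).** *Let $\lambda>0$ and $\ell\in[\delta,1]$. For every $\mathcal F$ with $|\mathcal F|\ge N-S$ and every $t\in[-1,1]$,*
$$\mathbb E_\epsilon\big(u_{\rm dec}(t)-g(t)\big)^2\le C_B\,\max\{s,\lambda G^2\}\,\max\Big\{\frac{\rho^2}{\ell},\frac{\ell^3}{\lambda}\Big\}.\tag{3}$$

The proof is in Appendix B.1. The free parameter $\ell$ is the scale of a window around $t$. The condition $\ell\ge\delta$ prevents the stragglers from emptying that window.

**Theorem 1 (Noiseless computation).** *If $\sigma_0=0$ and $0\le\lambda\le N^{-4}$, then*
$$\mathcal R\le2C_B\Big(\frac{S+1}N\Big)^3G^2+\mathcal L_{\rm enc}(u_{\rm enc}).$$

**Theorem 2 (Noisy computation).**

*(i) If $\lambda=1/(N-S)$, then*
$$\mathcal R\le16C_B\max\{\sigma_0^2,G^2\}\,r_{N,S}+\mathcal L_{\rm enc}(u_{\rm enc}),$$
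*where*
$$r_{N,S}:=N^{-3/4}+\Big(\frac{S+1}N\Big)^3+\frac{N^2}{(N-S)^3}.$$

*(ii) Let $\lambda_0,c>0$ and $P\ge c(S+1)^4$. Suppose that $G>0$ and that $\theta:=(s/(PG^2))^{1/5}$ satisfies*
$$(N-S)^{-1}\le\theta\le\lambda_0^{1/4}.\tag{4}$$
*Then $\lambda=\min\{\max\{\theta,\delta\}^4,\lambda_0\}$ lies in $[(N-S)^{-4},\lambda_0]$ and gives*
$$\mathcal R\le A\Big(\frac{\sigma_0^2}{N-S}\Big)^{3/5}(PG^2)^{2/5}+\mathcal L_{\rm enc}(u_{\rm enc}),\tag{5}$$
*where*
$$A=2C_B\max\{\lambda_0^{1/4},c^{-1}\}\,\max\{1,\lambda_0^{1/4}\}\,\max\{\rho^2,\delta^4/\lambda_0\}.$$

The proofs are in Appendices B.2 and B.3.

The main theorem needs only part (i). Part (ii) recovers the form of [1, Theorem 2]: there $P$ is the quartic $C_2C(\lambda_0)p_4(S)$, the side condition is exactly (4), and the prefactor is $4$. Here $A\le4$ if $c\ge2C_B$ and $\delta\le\lambda_0^{1/4}\le1/(2C_B)$. For arbitrary fixed $c$ and $\lambda_0$ we have $A=\mathcal O(\rho^2)$, and Appendix C shows that the factor $\rho^2$ cannot be removed.

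**Encoder Design:** The chain rule turns these bounds into an objective for the encoder. From here on, $\lambda$ is as in Theorem 1 in the noiseless case and as in Theorem 2(i) in the noisy case.

**Theorem 3.** *Suppose also that $f'$ is $\nu$-Lipschitz. Then every $u_{\rm enc}\in\mathcal H$ has $g\in\mathcal H$, and*
$$\mathcal R\le\mathcal L_{\rm enc}(u_{\rm enc})+\lambda_{\rm e}\,\psi\big(\|u_{\rm enc}\|_{\mathcal H}^2\big),\qquad\psi(z)=1+z+18z^2.\tag{6}$$
*Here $\lambda_{\rm e}=2C_B(q^2+\nu^2)\delta^3$ in the noiseless case, and $\lambda_{\rm e}=16C_B(\sigma_0^2+q^2+\nu^2)r_{N,S}$ in the noisy case.*

The proof is in Appendix B.4.

**Convergence Rate:** Fix any $u_0\in\mathcal H$ with $u_0(\alpha_k)=x_k$ for all $k$, chosen independently of $N$ and $S$. The interpolating polynomial will do.

**Theorem 4 (Convergence rate).** *Under the hypotheses of Theorem 3, let $u_{\rm enc}$ minimize the right-hand side of (6), or merely make it no larger than $u_0$ does. Then*
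$$\mathcal R=\mathcal O\big((S+1)^3N^{-3}\big)\ \text{ without noise},\qquad \mathcal R=\mathcal O(r_{N,S})\ \text{ with noise}.$$
*In particular, if $N-S\ge aN^{1/3}$ for a fixed $a>0$, the noisy error is*
$$\mathcal R=\mathcal O\big((S+1)^{8/5}N^{-3/5}\big).\tag{7}$$
*The implied constants do not depend on $N$, $S$ or the distribution of $\mathcal F$.*

The proof is in Appendix B.5, which also covers the particular encoders of [1]. For $S\ge1$, one may replace $S+1$ by $S$. The range $N-S\ge aN^{1/3}$ contains the range to which the argument of [1] applies, and (7) is false in general when $N-S=o(N^{1/3})$; see Appendix C.

## 5 Related Work

Lagrange coded computing [2] recovers polynomial computations exactly, and Berrut coded computing [3] approximates general ones. The LeTCC scheme, the decomposition (2), the use of the chain rule in Theorem 3 and the comparison with an interpolating encoder in Theorem 4 all come from Moradi et al. [1]. Their framework has been extended to independent stragglers [6, 7] and to adversarial workers [8]. The present paper replaces the analysis of the decoder.

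Both of our ingredients have precedents. Lemma 2 is a *sampling inequality*. Wendland and Rieger [9] and Arcangéli, López de Silanes and Torrens [10] proved general multivariate inequalities of this type and applied them to smoothing. Controlling the pointwise error of a regularized estimator through a reproducing kernel is also classical. It underlies the minimax property of splines due to Speckman [11] and Li [12], the kernel analysis of Eggermont and LaRiccia [13], and the interpretation of Gaussian posterior variance as a worst-case error [14].

The closest statistical result is that of Tuo and Zou [15]. They analyze the bias and variance of linear functionals of kernel ridge regression and identify $\lambda\asymp1/N$ as the balancing choice. Neither that choice nor the exponent $3/4$ in the absence of stragglers is new here.

Our contribution is the secant-averaging proof of a sampling inequality that tolerates any $S$ deletions, and the observation that this one inequality yields all the rates of [1].

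## 6 Conclusions and Future Work

Both LeTCC rates follow from one sampling inequality and one identity for the pointwise error. The argument has explicit constants, which we have not optimized, and it sharpens the noisy rate. It uses the bounded mesh ratio assumed in [1]. Extending the noisy bound to Chebyshev points, which violate that assumption, is a natural next step.

## References

[1] P. Moradi, B. Tahmasebi and M. A. Maddah-Ali. Coded computing for resilient distributed computing: A learning-theoretic framework. *NeurIPS*, 2024. arXiv:2406.00300.

[2] Q. Yu, S. Li, N. Raviv, S. M. M. Kalan, M. Soltanolkotabi and S. Avestimehr. Lagrange coded computing: Optimal design for resiliency, security, and privacy. *AISTATS*, 2019.

[3] T. Jahani-Nezhad and M. A. Maddah-Ali. Berrut approximated coded computing: Straggler resistance beyond polynomial computing. *IEEE Trans. Pattern Anal. Mach. Intell.* 45:111–122, 2022.

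[4] D. L. Ragozin. Error bounds for derivative estimates based on spline smoothing of exact or noisy data. *J. Approx. Theory* 37:335–355, 1983.

[5] F. I. Utreras. Convergence rates for multivariate smoothing spline functions. *J. Approx. Theory* 52:1–27, 1988.

[6] P. Moradi and M. A. Maddah-Ali. General coded computing in a probabilistic straggler regime. arXiv:2502.00645, 2025.

[7] P. Moradi, B. Tahmasebi and M. A. Maddah-Ali. Learning-theoretic foundation for general coded computing: The straggler setting. arXiv:2608.28910, 2026.

[8] P. Moradi, H. Akbarinodehi and M. A. Maddah-Ali. Learning-theoretic foundation for general coded computing: The adversarial setting. arXiv:2610.27440, 2026.

[9] H. Wendland and C. Rieger. Approximate interpolation with applications to selecting smoothing parameters. *Numer. Math.* 101:729–748, 2005.

[10] R. Arcangéli, M. C. López de Silanes and J. J. Torrens. An extension of a bound for functions in Sobolev spaces, with applications to $(m,s)$-spline interpolation and smoothing. *Numer. Math.* 107:181–211, 2007.

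[11] P. Speckman. Minimax estimates of linear functionals in a Hilbert space. Unpublished manuscript, 1979.

[12] K.-C. Li. Minimaxity of the method of regularization of stochastic processes. *Ann. Statist.* 10:937–942, 1982.

[13] P. P. B. Eggermont and V. N. LaRiccia. Uniform error bounds for smoothing splines. arXiv:math/0612776, 2006.

[14] M. Kanagawa, P. Hennig, D. Sejdinovic and B. K. Sriperumbudur. Gaussian processes and kernel methods: A review on connections and equivalences. arXiv:1807.02582, 2018.

[15] R. Tuo and L. Zou. Asymptotic theory for linear functionals of kernel ridge regression. arXiv:2403.04248, 2024.

## A Preliminaries

Fix $\mathcal F$, and write
$$n=|\mathcal F|\ge N-S,\qquad\|w\|_{\mathcal F}^2=\frac1n\sum_{v\in\mathcal F}w(\beta_v)^2.$$

**Lemma 1 (One secant).** *Let $w\in\mathcal H$, let $a<b$ lie in an interval $I\subseteq[-1,1]$, and let $L$ be the affine function that agrees with $w$ at $a$ and $b$. Then, on $I$,*
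$$|w'-L'|\le|I|^{1/2}\|w''\|,\qquad|w-L|\le|I|^{3/2}\|w''\|.$$

*Proof.* By Rolle's theorem, $w'-L'$ has a zero in $I$. Integrating $w''$ from that zero and applying Cauchy–Schwarz gives the first bound. Integrating $w'-L'$ from $a$ gives the second. ∎

In particular, taking $I=[-1,1]$ and evaluating at $-1$ gives, for a constant depending only on $a$ and $b$,
$$\|w\|_{\mathcal H}^2\le C_{a,b}\big(w(a)^2+w(b)^2+\|w''\|^2\big).\tag{8}$$

**Lemma 2 (Averaged secants).** *For all $w\in\mathcal H$, $t\in[-1,1]$ and $\ell\in[\delta,1]$,*
$$w(t)^2\le C_B\Big(\frac{\rho^2}\ell\|w\|_{\mathcal F}^2+\ell^3\|w''\|^2\Big).$$

*Proof.* Let $m=\lceil\ell(n-1)/2\rceil$. Since $n\ge2$, $\ell\le1$ and $S+1\le\ell N$,
$$\frac{\ell n}4\le m\le\frac n2,\qquad 2m+S\le\ell N+2+S\le3\ell N.$$

Among $\beta_1,\dots,\beta_N$, take $2m+N-n$ consecutive points that include one nearest to $t$. At most $N-n$ of them belong to stragglers, so they contain points $z_1<\dots<z_{2m}$ of responding workers. Together with $t$, these lie in an interval $I\subseteq[-1,1]$ with
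$$|I|\le(2m+S)\Delta_{\max}\le3\ell NB\Delta_{\min}.$$
Now $\Delta_{\min}\le2/(N-1)\le4/N$, and $z_{i+m}-z_i\ge m\Delta_{\min}\ge\ell n\Delta_{\min}/4$. Hence
$$|I|\le12B\ell,\qquad\frac{|I|}{z_{i+m}-z_i}\le12B\rho\quad(i\in[m]).$$

The secant of $w$ through $a=z_i$ and $b=z_{i+m}$ has the value
$$L(t)=\frac{b-t}{b-a}\,w(a)+\frac{t-a}{b-a}\,w(b),$$
and both coefficients are at most $12B\rho$ in absolute value. Lemma 1 and $(x+y+z)^2\le3(x^2+y^2+z^2)$ therefore give
$$w(t)^2\le3(12B\rho)^2\big(w(z_i)^2+w(z_{i+m})^2\big)+3(12B\ell)^3\|w''\|^2.$$

Average over $i\in[m]$. The pairs are disjoint, so the average of $w(z_i)^2+w(z_{i+m})^2$ is at most $\frac nm\|w\|_{\mathcal F}^2\le\frac4\ell\|w\|_{\mathcal F}^2$. Since $4\le12B$, the lemma follows. ∎

## B Proof of Theorems

### B.1 Proof of Proposition 1

Give $\mathcal H$ the inner product
$$\langle u,w\rangle_\lambda=\frac1n\sum_{v\in\mathcal F}u(\beta_v)w(\beta_v)+\lambda\int_\Omega u''w''.$$
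By (8) and the continuity of point evaluations, its norm is equivalent to $\|\cdot\|_{\mathcal H}$. Thus the Riesz representation theorem applies.

Up to an additive constant, the objective in (1) is $\|u\|_\lambda^2-\frac2n\sum_{v\in\mathcal F}y_vu(\beta_v)$. It therefore has a unique minimizer, characterized by
$$\langle u_{\rm dec},w\rangle_\lambda=\frac1n\sum_{v\in\mathcal F}y_vw(\beta_v)\qquad\text{for all }w\in\mathcal H.\tag{9}$$

Let $\phi\in\mathcal H$ represent evaluation at $t$, so that $\langle w,\phi\rangle_\lambda=w(t)$ for all $w$. It does not depend on the noise. Its norm is the norm of the evaluation functional, so Lemma 2 gives
$$\|\phi\|_\lambda^2\le C_B\max\{\rho^2/\ell,\ \ell^3/\lambda\}.\tag{10}$$

Take $w=\phi$ in (9) and subtract $g(t)=\langle g,\phi\rangle_\lambda$:
$$u_{\rm dec}(t)-g(t)=\frac1n\sum_{v\in\mathcal F}\epsilon_v\phi(\beta_v)-\lambda\int_\Omega g''\phi''.$$
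Consequently,
$$\mathbb E_\epsilon\big(u_{\rm dec}(t)-g(t)\big)^2
\overset{(a)}\le\frac{\sigma_0^2}n\,\|\phi\|_{\mathcal F}^2+\lambda G^2\cdot\lambda\|\phi''\|^2
\overset{(b)}\le\max\{s,\lambda G^2\}\,\|\phi\|_\lambda^2.$$
Step (a) uses that the errors are centered and independent, and applies Cauchy–Schwarz to the integral. Step (b) uses $n\ge N-S$ and the definition of $\|\cdot\|_\lambda$. Inserting (10) proves (3). ∎

### B.2 Proof of Theorem 1

We have $\rho=1+S/(N-S)\le S+1$, so $\lambda\le N^{-4}$ implies $\lambda\rho^2\le\delta^4$. For $\lambda>0$, the right-hand side of (3) with $s=0$ and $\ell=\delta$ is therefore
$$C_BG^2\max\{\lambda\rho^2/\delta,\ \delta^3\}=C_BG^2\delta^3.$$

For $\lambda=0$, the function $h=u_{\rm dec}-g$ vanishes at the responding points. Minimality gives $\int_\Omega u_{\rm dec}''h''=0$, and hence $\|h''\|\le G$. Lemma 2 with $\ell=\delta$ gives the same bound for $h(t)^2$.

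In both cases the theorem follows from (2). ∎

### B.3 Proof of Theorem 2

(i) With $\lambda=1/(N-S)=\rho/N$, the right-hand side of (3) equals
$$C_B\max\{\sigma_0^2,G^2\}\max\Big\{\frac{\rho^3}{N\ell},\ \ell^3\Big\}.$$
Take $\ell=\max\{N^{-1/4},\delta\}$, so that $\ell^3\le r_{N,S}$. If $S\le N/2$, then $\rho\le2$ and $\rho^3/(N\ell)\le8N^{-3/4}$. Otherwise $\ell>1/2$ and $\rho^3/(N\ell)\le2N^2/(N-S)^3$. The last maximum is thus at most $8r_{N,S}$, and (2) gives the claim.

(ii) Put $b=\max\{\theta,\delta\}$ and $\ell=\min\{b,1\}\in[\delta,1]$. By (4), we have $\theta^4\le\lambda\le\lambda_0$ and $b\le(S+1)\theta$. Since $G^2=s/(P\theta^5)$ and $\lambda=\min\{b^4,\lambda_0\}$,
$$s\le\frac{\lambda_0^{1/4}s}\theta,\qquad
\lambda G^2\le\frac s{c\theta},\qquad
\frac1\ell\le\frac{\max\{1,\lambda_0^{1/4}\}}\theta,\qquad
\frac{\ell^4}\lambda\le\max\Big\{1,\frac{\delta^4}{\lambda_0}\Big\}.$$
As $\rho\ge1$, twice the right-hand side of (3) is at most $As/\theta^2=As^{3/5}(PG^2)^{2/5}$. Now apply (2). ∎

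### B.4 Proof of Theorem 3

Write $u=u_{\rm enc}$ and $z=\|u\|_{\mathcal H}^2$. By Cauchy–Schwarz,
$$\sup|u'|\le|u'(-1)|+\sqrt2\,\|u''\|\le\sqrt{3z}.$$
The function $f'\circ u$ is therefore $\nu\sqrt{3z}$-Lipschitz, and it is bounded by $q$. Hence $g'=(f'\circ u)u'$ is absolutely continuous, with $|g''|\le q|u''|+3\nu z$ almost everywhere. It follows that $g\in\mathcal H$ and
$$G^2\le\big(q\sqrt z+3\sqrt2\,\nu z\big)^2\le(q^2+\nu^2)(z+18z^2).\tag{11}$$
Substituting (11) into Theorems 1 and 2(i) gives (6). ∎

### B.5 Proof of Theorem 4

Since $\mathcal L_{\rm enc}(u_0)=0$, inequality (6) and the choice of $u_{\rm enc}$ give
$$\mathcal R\le\lambda_{\rm e}\,\psi\big(\|u_0\|_{\mathcal H}^2\big).$$
The second factor does not depend on $N$ or $S$, which proves the first two rates.

For (7), put $T=(S+1)^{8/5}N^{-3/5}$. We have $N^{-3/4}\le T$ and $\delta^3\le\delta^{3/5}\le T$. If $S\le N/2$, the third term of $r_{N,S}$ is at most $8/N\le8T$. If $S>N/2$, then $T\ge N/4$, and that term is at most $N/a^3\le4T/a^3$. ∎

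**Remark (The encoders and tuning of [1]).** The rates do not depend on our particular $\psi$ or $\lambda_{\rm e}$. Let $\mu>0$ be at most a constant times the rate claimed.

- Suppose $u$ minimizes $\mathcal L_{\rm enc}(u)+\mu\chi(\|u\|_{\mathcal H}^2)$ for a fixed, strictly increasing $\chi\ge0$. Comparison with $u_0$ gives $\|u\|_{\mathcal H}\le\|u_0\|_{\mathcal H}$ and $\mathcal L_{\rm enc}(u)=\mathcal O(\mu)$. Then (6) gives the rate.
- Suppose $K\ge2$, $q>0$, and $u$ is the smoothing spline minimizing $\mathcal L_{\rm enc}(u)+\mu\|u''\|^2$. Comparison with $u_0$ gives $\|u''\|\le\|u_0''\|$ and $\mathcal L_{\rm enc}(u)=\mathcal O(\mu)$. Comparison with the zero function bounds $u(\alpha_1)$ and $u(\alpha_2)$. So $\|u\|_{\mathcal H}$ is bounded by (8), and (6) again gives the rate.

One may also tune the decoder as in Theorem 2(ii), under its hypothesis (4). By (11), the bound (6) then holds with $\psi^{2/5}$ in place of $\psi$ and with $\lambda_{\rm e}=As^{3/5}(P(q^2+\nu^2))^{2/5}$. This gives (7) for bounded $\rho$ and $P\asymp(S+1)^4$. When $\delta\le\theta$, that tuning is $\lambda=\theta^4$, the choice made in [1].

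## C Comparison with the Original Statements

The noisy statements of [1] carry no explicit restriction on $\rho$. For fixed $\sigma_0,G>0$, however, their side condition (4) implies
$$c(S+1)^4G^2\le\sigma_0^2(N-S)^4,$$
so $\rho=1+S/(N-S)$ is bounded. Theorem 4 includes this regime. The next result shows that some restriction is needed.

**Proposition 2.** *Let $\beta_v=-1+2v/(N+1)$, let $\mathcal F=[N-S]$ with probability one, and let every $\epsilon_v$ have variance $\sigma_0^2$. Suppose $\alpha_K\ge0$. Then, for every $f$, every encoder and every deterministic $\lambda>0$,*
$$\mathcal R\ge\frac{3\sigma_0^2}{16K}\cdot\frac{N^2}{(N-S)^3}=\frac{3s\rho^2}{16K}.$$

*Proof.* Let $n=N-S$, let $\phi$ represent evaluation at $\alpha_K$, and put $a_v=\phi(\beta_v)/n$. By (9), $u_{\rm dec}(\alpha_K)=\sum_{v\le n}a_vy_v$, which has variance $\sigma_0^2\sum_{v\le n}a_v^2$.

Apply $\langle w,\phi\rangle_\lambda=w(\alpha_K)$ to $w(t)=t-\beta_1$. This gives
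$$\sum_{v\le n}a_v(v-1)=\frac{N+1}2(\alpha_K-\beta_1)\ge\frac{N-1}2\ge\frac N4.$$
Since $\sum_{v\le n}(v-1)^2\le n^3/3$, Cauchy–Schwarz yields $\sum_{v\le n}a_v^2\ge3N^2/(16n^3)$. Finally, $K\mathcal R$ is at least the variance of $u_{\rm dec}(\alpha_K)$. ∎

**The range in Theorem 4 is sharp.** We always have $(S+1)^{8/5}N^{-3/5}\le N$. If $\sigma_0>0$ and $N-S=o(N^{1/3})$, Proposition 2 gives $\mathcal R/N\to\infty$, so (7) fails.

**The factor $\rho^2$ in Theorem 2(ii) is necessary.** Fix $\lambda_0$ and $\sigma_0>0$, and let $N-S\ge\lambda_0^{-1/4}$. In Proposition 2, take $K=1$, $\alpha_1=x_1=0$, $f(x)=x$ and $u_{\rm enc}(t)=\gamma t^2$. Choose $\gamma$ so that $\theta=\lambda_0^{1/4}$. Then (4) holds, and the right-hand side of (5) is $As\lambda_0^{-1/2}$. Any valid prefactor therefore satisfies $A\ge\frac3{16}\lambda_0^{1/2}\rho^2$, whatever $P$ and $\lambda$ are.

**If $\lambda_0$ may depend on $S$, the prefactor $4$ holds for all $S$.** Assume (4), with $c\ge C_B/2$ and $\lambda_0^{1/4}\le2/(C_B(S+1)^3)$. Take $\lambda=\theta^4$ and $\ell=\max\{\theta,\delta\}$. Since $\rho\le S+1$ and $\theta\le\ell\le(S+1)\theta$, twice the right-hand side of (3) is at most
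$$2C_B(S+1)^3\max\{\theta,P^{-1}\}\,\frac s{\theta^2}\le\frac{4s}{\theta^2}.$$
By (2), this proves (5) with $4$ in place of $A$.

## D High-dimensional Computing Function

Let $f:\mathbb R^d\to\mathbb R^p$ be $q$-Lipschitz, let the encoder take values in $\mathbb R^d$, and let each coordinate of the noise have variance at most $\sigma_0^2$. Squares in the losses become squared Euclidean norms.

Problem (1) separates across the $p$ output coordinates, and the same $\phi$ serves all of them. Summing step (a) of Appendix B.1 over the coordinates proves Proposition 1 with $p\sigma_0^2$ in place of $\sigma_0^2$ and with $G^2=\sum_{j=1}^p\|g_j''\|^2$. Theorems 1 and 2 follow as before.

If the Jacobian $Df$ is $\nu$-Lipschitz in operator norm, the proof in Appendix B.4 applies to $g'=(Df\circ u)u'$, with Euclidean norms in place of absolute values. Theorems 3 and 4 therefore hold as well.
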